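# Principal-Part Decomposition for Learned Dirichlet-to-Neumann Maps on a Moving Water Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural use of a learned Dirichlet-to-Neumann (DtN) map is to replace the elliptic solve in a free-surface computation. We study this substitution in the Zakharov–Craig–Sulem equations for periodic gravity waves on deep water, without filtering or surface tension. We consider first-order surrogates built from Fourier multipliers, smooth pointwise maps, and finite-rank blocks with smooth trunks. To each we attach a symbol, its *defect*. For an elliptic surrogate whose defect has positive real part in all directions at some point, generic smooth data admit no solution of a fixed finite Sobolev regularity on any time interval. This happens for the multiplier $|D|$ plus a low-rank residual whenever the predicted vertical velocity is positive somewhere. It also happens for the exact DtN map plus a smooth finite-rank error that is positive somewhere, however small. For planar flow and smooth networks with positive data symbol and positive Taylor coefficient, the sign of the defect decides solvability. We then give two decompositions whose defect vanishes for all weights, an explicit one in the plane and an implicit one in every dimension. Under derivative bounds on the residual network, a small $L^2$ error $\varepsilon$, uniform near a smooth wave of any amplitude, produces an $O(\varepsilon)$ error on any fixed compact time interval on which that wave exists. Networks with these bounds exist for every $\varepsilon$.

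## 1 Introduction

A free-surface computation evaluates a DtN map on a new domain at every time step. It is therefore a natural setting in which to recover the cost of training a geometry-conditioned operator.

Ling, Ying and Zhou [1] proposed Principal-Part Decomposed Neural Operators (PPDNO) for smooth planar domains. For a boundary described by a function $\eta$ and Dirichlet data $\psi$, their model is
$$
\widehat G=|D|\psi+\mathcal N(\eta,\psi),
$$
with a low-rank network $\mathcal N$. They prove approximation bounds for static boundaries and name evolving boundaries and three-dimensional surfaces as next steps. This paper asks which learned DtN maps can drive a moving boundary, in the basic case of periodic deep-water gravity waves.

Accuracy does not decide the question. The water wave equations are solvable because two terms of order one cancel. One comes from the dependence of the DtN map on the geometry, and the other from the fluid velocity in Bernoulli's law. An additive residual changes the second term and leaves the first unchanged. What remains acts like a backward heat equation wherever it has the wrong sign.

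The remedy is to let the residual enter the principal part. For planar flow this takes one extra Hilbert transform $\mathcal H$:
$$
\widehat G=\kappa\Big(\mathcal H\frac{\psi_x}{\kappa}+\mathcal N(\eta,\psi)\Big),
\qquad
\kappa=\sqrt{1+\eta_x^2}\;e^{-\mathcal H\arctan\eta_x}.
\tag{1}
$$

The paper makes three contributions. Throughout, the surface is a graph over a $d$-dimensional torus, and solutions are of class $H^s$ with $s\ge 2d+11$.

(i) **Additive decompositions fail** (Theorem 5.1, Corollary 5.2). For PPDNO with a smooth trunk, of any rank and with any weights, generic smooth data have no solution if the predicted vertical velocity is positive somewhere. In every dimension, an arbitrarily small smooth error added to the exact map has the same effect if it is positive somewhere.

(ii) **A criterion** (Theorem 5.3). For planar flow and smooth networks with positive data symbol and positive Taylor coefficient, solvability is equivalent to a sign condition on a symbol computed by the chain rule.

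(iii) **Decompositions that converge** (Theorems 5.5 and 5.6). Formula (1), and an implicit analogue in every dimension, have zero defect for all weights. If the residual network obeys derivative bounds, then a small uniform $L^2$ error controls the solution error linearly. The wave must be smooth but need not be small, and no filter is used.

## 2 Related Work

**Operator learning on varying domains.** Besides [1], approximation bounds for geometry-dependent operators appear in [2, 3], and for DtN maps in Calderón's problem in [4]. These results concern the evaluation of an operator, not an evolution equation in which it is embedded.

**Approximate water wave models.** The closest earlier work concerns Taylor truncations of the DtN map, which we do not treat. Ambrose, Bona and Nicholls [5] gave numerical and toy-model evidence that such truncations are ill-posed. Duchêne and Melinand [6] identified an instability mechanism in the quadratic model and justified a regularized version for small steepness. Beale, Hou and Lowengrub [7] showed that stability of boundary integral schemes depends on preserving a cancellation of the continuous problem. Our criterion is a counterpart of that principle for learned operators.

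**Paralinearization and nonexistence.** The exact equations are well-posed [8, 9]. We use Alinhac's good unknown and the paralinearization of Alazard and Métivier [10], and the symmetrizer of Alazard, Burq and Zuily [11]. Deriving nonexistence from forced regularity goes back to Hadamard; see [12, 13] for nonlinear versions. The weight $\kappa$ comes from the classical factorization of scalar Riemann–Hilbert problems [14]. To our knowledge, the defect criterion, the use of (1) as a learning architecture, and the convergence theorem are new.

## 3 Background

### 3.1 Dirichlet-to-Neumann Maps

The fluid occupies $\{(x,y):x\in\mathbb T^d,\ y<\eta(x)\}$. Thus $d=1$ is planar flow and $d=2$ is three-dimensional flow. Write $U=(\eta,\psi)$, let $\phi$ be the bounded harmonic function with trace $\psi$, and set
$$
G(U)=G(\eta)\psi=(\partial_y\phi-\nabla\eta\cdot\nabla\phi)|_{y=\eta}.
$$
The principal symbol of $G(\eta)$ is
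$$
\lambda=\sqrt{(1+|\nabla\eta|^2)|\xi|^2-(\nabla\eta\cdot\xi)^2},
$$
which equals $|\xi|$ when $d=1$. In that case the map $(x,y)\mapsto e^{y+ix}$ identifies $G(\eta)$ with the operator $\breve\Lambda_{\boldsymbol X}$ of [1] for the star-shaped curve $\boldsymbol X(x)=e^{\eta(x)}(\cos x,\sin x)$.

### 3.2 Water Waves with a Surrogate

Given a surrogate $\widehat G$, define its vertical and horizontal velocities by
$$
B=\frac{\widehat G+\nabla\eta\cdot\nabla\psi}{1+|\nabla\eta|^2},
\qquad V=\nabla\psi-B\nabla\eta .
\tag{2}
$$
Substituting $\widehat G$ into the Zakharov–Craig–Sulem equations [15], with gravity $g>0$, gives
$$
\eta_t=F_1(U):=\widehat G(U),\qquad
\psi_t=F_2(U):=-g\eta-\tfrac12|\nabla\psi|^2+\tfrac12(1+|\nabla\eta|^2)B^2 .
\tag{3}
$$
A superscript $0$ marks quantities formed with the exact map $G$.

The *Taylor coefficient* is $a=g+B_t+V\cdot\nabla B$. If $\widehat G$ is differentiable, then $B_t=dB(U)F(U)$, so $a$ is a function of the state. For the exact system it is always positive [8].

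We fix $k_0=d+5$ and an integer $s\ge2k_0+1$. A *solution* on $[0,T]$ is a function $U\in L^\infty(0,T;H^s)$ satisfying (3). We write $\Pi_r$ for the projection onto frequencies $|\xi|\le r$.

## 4 Proposed Method

### 4.1 Networks and Their Defect

**Definition 4.1.** A *network* is a finite list of real fields on $\mathbb T^d$. It starts with $\eta$, $\psi$, their first derivatives, and $G(U)$. Each further field is obtained from earlier ones by one of the following operations:

- a Fourier multiplier $\mu(D)$ that is smooth and homogeneous of degree zero for $\xi\neq0$, with $\mu(-\xi)=\overline{\mu(\xi)}$;
- a smooth pointwise map $\Phi(x,u_1,\dots,u_j)$;
- a *block* $\mathcal N$, that is, a map into a finite-dimensional subspace of $C^\infty$ that is Lipschitz on bounded sets of $C^0$.

The last field is $\widehat G$. A block is *regular* if it is a smooth function of finitely many Fourier coefficients of its inputs. A network is regular if all its blocks are.

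A practical network does not use $G(U)$. We include it so that the results also cover perturbations of the exact map. The residual of [1] is a block if its trunk functions are smooth and periodic; its geometry network may use ReLU.

Each field $u$ has a symbol $\sigma_u$, a row vector of degree one acting on $(\eta,\psi)$. It is defined by the chain rule:
$$
\begin{gathered}
\sigma_\eta=\sigma_\psi=\sigma_{\mathcal N}=0,\qquad
\sigma_{\partial_j\eta}=(i\xi_j,0),\qquad
\sigma_{\partial_j\psi}=(0,i\xi_j),\\
\sigma_G=(-B^0\lambda-iV^0\cdot\xi,\ \lambda),\qquad
\sigma_{\mu(D)u}=\mu\sigma_u,\qquad
\sigma_{\Phi}=\sum_j\partial_{u_j}\Phi\,\sigma_{u_j}.
\end{gathered}
$$
Write $\sigma_{\widehat G}=(p,\hat\lambda)$. We call $\hat\lambda$ the *data symbol*, and we define the *defect* by
$$
e=p+B\hat\lambda+iV\cdot\xi .
\tag{4}
$$
The exact map has zero defect. For additive decompositions the rules give
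$$
\widehat G=|D|\psi+\mathcal N:\quad \operatorname{Re}e=B|\xi|,
\qquad\qquad
\widehat G=G+\mathcal N:\quad \operatorname{Re}e=\frac{\mathcal N\lambda}{1+|\nabla\eta|^2}.
\tag{5}
$$

### 4.2 A Weighted Decomposition for Planar Flow

Let $d=1$, and let $\mathcal H$ have symbol $h=-i\operatorname{sgn}\xi$. We use the surrogate (1). Its training target is the exact residual
$$
\mathcal S(U)=\frac{G(U)}{\kappa}-\mathcal H\frac{\psi_x}{\kappa}.
\tag{6}
$$
This target is linear in $\psi$ and is computed from the same data pairs as in [1].

**Lemma 4.2.** *For every block $\mathcal N$, the network (1) has $\hat\lambda=|\xi|$ and $e=0$. Moreover, $\sigma_{\mathcal S}=0$.*

*Proof.* Let $u$ be any field and put $f=\kappa(\mathcal H(\psi_x/\kappa)+u)$. Define $B,V$ by (2) with $f$ in place of $\widehat G$. Then
$$
\sigma_{\log\kappa}=\frac{\eta_x-h}{1+\eta_x^2}(i\xi,0),\qquad
\sigma_f=(0,|\xi|)+(f-h\psi_x)\sigma_{\log\kappa}+\kappa\sigma_u .
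$$
Since $h^2=-1$,
$$
(f-h\psi_x)(\eta_x-h)=(f\eta_x-\psi_x)-h(f+\eta_x\psi_x)=-(1+\eta_x^2)(V+hB).
$$
Hence $\sigma_f=(-B|\xi|-iV\xi,\ |\xi|)+\kappa\sigma_u$. Taking $u=\mathcal N$ proves the first claim. Taking $u=\mathcal S$, so that $f=G$, proves the second. ∎

### 4.3 Extension to Higher Dimensions

Let $T_b$ be the paradifferential operator with symbol $b$ (Appendix A), and let $Q=I-\Pi_\rho$ for a fixed $\rho$. In any dimension we turn the paralinearization formula of [10] into an equation for the output:
$$
\widehat G=Q\big[T_{\hat\lambda}(\psi-T_B\eta)-T_V\cdot\nabla\eta\big]+\mathcal N(U).
\tag{7}
$$
It is essential that $B$ and $V$ are computed from $\widehat G$ itself through (2). The equation is affine in $\widehat G$, and it is a contraction once $\rho$ is large in terms of a bound on $\eta$.

We take $\hat\lambda=|\xi|P(\nabla\eta,\xi/|\xi|)$, where $P$ is a real polynomial that is even in its second argument. Each iteration then uses finitely many paraproducts and multipliers. For bounded slopes, such symbols approximate $\lambda$ with any finite number of derivatives. The training target is
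$$
\mathcal S(U)=G(U)-Q\big[T_\lambda(\psi-T_{B^0}\eta)-T_{V^0}\cdot\nabla\eta\big].
\tag{8}
$$

## 5 Theoretical Analysis

We state the obstruction first, then the criterion, and then the convergence results. The proofs are in Appendix B.

**Theorem 5.1 (Nonexistence).** *Let $\widehat G$ be any network, with $d\ge1$. Let $\mathcal U\subset C^\infty(\mathbb T^d)^2$ be the open set of states at which $\operatorname{Re}\hat\lambda>0$ and there is a point $x_0$ with*
$$
\operatorname{Re}e(x_0,\xi)>0\quad\text{for all }\xi\ne0 .
\tag{9}
$$
*The data in $\mathcal U$ that admit a solution on some interval $[0,T]$ form a meagre set. For every other $U_0\in\mathcal U$ and every $T>0$, the spectral approximations*
$$
\partial_tU^N=\Pi_NF(U^N),\qquad U^N(0)=\Pi_NU_0,
$$
*satisfy $\sup_{[0,T]}\|U^N\|_{H^s}\to\infty$, where the supremum is infinite in case of blow-up. With the opposite sign in (9), the same holds on intervals $[-T,0]$.*

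The data are infinitely smooth, while a solution needs only $s$ derivatives. Thus no finite loss of derivatives restores existence.

**Corollary 5.2 (Additive decompositions).** *Let $\mathcal N$ be any block.*

*(a) For $\widehat G=|D|\psi+\mathcal N$, one has $\mathcal U=\{\max B>0\}$. This set contains every smooth state with $\|\widehat G-G\|_{L^\infty}<\max B^0$, and $\max B^0>0$ unless $\psi$ is constant.*

*(b) For $\widehat G=G+\mathcal N$, one has $\mathcal U=\{\max\mathcal N>0\}$. If $\mathcal N$ has mean zero, this is the set where $\mathcal N\not\equiv0$.*

*(c) Let $d=1$, and let $\mathcal P$ be any network with $\operatorname{Re}\hat\lambda>0$ on an open set $\mathcal V$ of smooth states. Suppose that, for $\widehat G=\mathcal P+\mathcal N$, every datum in $\mathcal V$ has a solution on some interval $[-T,T]$. Then $\mathcal P$ determines $\mathcal N$ on $\mathcal V$.*

By (c), no improved principal part in this class leaves an additive residual free to be trained, if solvability in both time directions is required.

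**Theorem 5.3 (Solvability criterion).** *Let $\widehat G$ be a regular network. Let $\mathcal O\subset H^{s-1}$ be an open set of states at which $\hat\lambda$ is real and positive and $a>0$. If $\operatorname{Re}e\le0$ throughout $\mathcal O$, then every datum in $\mathcal O\cap H^{s+1}$ has a unique solution on some interval $[0,T]$. Conversely, if $d=1$ and every smooth datum in $\mathcal O$ has a solution on some interval $[0,T]$, then $\operatorname{Re}e\le0$ throughout $\mathcal O$.*

Convergence requires bounds that are uniform over a family of surrogates. For $Z=(n,v)$, put
$$
\mathcal L_UZ=T_{\hat\lambda}(v-T_Bn)-T_V\cdot\nabla n+T_en .
$$

**Definition 5.4.** Let $\mathcal O\subset H^{s-1}$ be bounded and open. A $C^2$ map $\widehat G:\mathcal O\to H^{s-2}$ is *$K$-stable* if the following hold for $U\in\mathcal O$.

- **(A1)** $\|\widehat G(U)\|_{H^{s-2}}\le K$. For $k_0\le k\le s-1$, the first two derivatives of $\widehat G$ have norm at most $K$ as linear and bilinear maps from $H^k$ to $H^{k-1}$.
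- **(A2)** There are symbols $\hat\lambda,e$ of degree one, bounded by $K$ in the class $C^3$, with $\hat\lambda\ge|\xi|/K$ and $\operatorname{Re}e\le0$. The symbol $\hat\lambda$ is $K$-Lipschitz in $U$ for the $H^{k_0}$ norm. If $U\in H^s$, then
$$\|\widehat G(U)-\mathcal L_UU\|_{H^s}\le K(1+\|U\|_{H^s}).$$
- **(A3)** The operator $d\widehat G(U)-\mathcal L_U$ is bounded on $L^2$, uniformly in $U$. This bound may exceed $K$; it is used only for uniqueness.

**Theorem 5.5 (Convergence).** *Let $\bar U$ be a smooth solution of the exact system on $[0,T]$, with $d\ge1$. Let $\mathcal O\subset H^{s-1}$ be a bounded open set containing its trajectory. For each $K$ there are $\varepsilon_0,C>0$, depending only on $K$, $\mathcal O$ and $\bar U$, with the following property. Suppose that $\widehat G$ is $K$-stable on $\mathcal O$, that $\|U_0-\bar U(0)\|_{H^{s+1}}\le1$, and that*
$$
\sup_{\mathcal O}\|\widehat G-G\|_{L^2}+\|U_0-\bar U(0)\|_{H^{1/2}}\le\varepsilon\le\varepsilon_0 .
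$$
*Then (3) has a unique solution on all of $[0,T]$ with datum $U_0$, and*
$$
\sup_{[0,T]}\|U-\bar U\|_{L^2}\le C\varepsilon .
$$

The last theorem shows that both decompositions meet these hypotheses with $K$ fixed and $\varepsilon$ arbitrarily small.

**Theorem 5.6 (Stable residual networks).** *Let $\mathcal O$ be a ball centred at zero in $H^{s-1}$. Use (1) and (6) with $d=1$, or use (7) and (8) with $d\ge1$, $\rho$ large, and $\hat\lambda$ close to $\lambda$. Call a residual $\mathcal N$ $K_0$-bounded if it satisfies (A1) with constant $K_0$ and*
$$
\|\mathcal N(U)\|_{H^s}\le K_0(1+\|U\|_{H^s})\qquad\text{on }\mathcal O\cap H^s.
\tag{10}
$$

*(a) The exact residual $\mathcal S$ is $K_0$-bounded for some $K_0$.*

*(b) Every $K_0$-bounded regular block $\mathcal N(U)$ gives a $K$-stable surrogate, where $K$ depends only on $K_0$, $\mathcal O$ and $\rho$. Its error satisfies*
$$
\|\widehat G-G\|_{L^2}\le C\big(\|\mathcal N-\mathcal S\|_{L^2}+\|\hat\lambda-\lambda\|\big).
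$$
*The last term is a symbol norm, and it vanishes for (1).*

*(c) For each $r$ there is a regular block, linear in $\psi$, with a trigonometric trunk of degree $r$ and a tanh geometry network, such that*
$$
\sup_{\mathcal O}\|\mathcal N-\mathcal S\|_{L^2}\le Cr^{-(s-d-6)} .
$$
*These blocks are $K_0$-bounded with $K_0$ independent of $r$.*

By (10), the new residuals lose no derivative of the data or of the geometry. The additive residual $G-|D|\psi$ for $d=1$ has symbol $(-B^0|\xi|-iV^0\xi,\,0)$, so it is of order one in the geometry.

## 6 Conclusion

For periodic deep-water gravity waves, a principal part must account for the geometry as well as the data, and the defect measures its mismatch with the predicted velocity. The two decompositions above have zero defect by construction. Under derivative bounds on the network, they converge for smooth waves without filtering.

The results concern graph surfaces without surface tension and the direct substitution (3). They do not exclude filtered or damped versions of additive models, and they do not analyze the training algorithm. For $d\ge2$ we have not settled necessity when $\operatorname{Re}e$ is positive only in some directions. We also do not know an explicit analogue of (1) in that case.

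## Appendix A. Standard Tools

### A.1 Paradifferential Calculus

Symbols $b(x,\xi)$ are smooth and homogeneous in $\xi\ne0$. A symbol is *of class $C^k$* if its $\xi$-derivatives are $C^k$ in $x$. Symbol norms involve a fixed finite number of these derivatives on $|\xi|=1$. An operator has *order $j$* if it maps $H^m$ to $H^{m-j}$ for every $m$. We use the following facts [11, 16, 17, 18].

**(P1)** A bounded symbol of degree $j$ gives an operator $T_b$ of order $j$. If $b,c$ are of class $C^1$ and have degrees $j,j'$, then $T_bT_c-T_{bc}$ has order $j+j'-1$, and $T_b^*-T_{\bar b}$ has order $j-1$. For functions $b,c\in C^2$, the operator $T_bT_c-T_{bc}$ has order $-2$. If $b$ is independent of $x$, then $T_b-b(D)$ is smoothing.

**(P2)** If $u\in H^m$ with $m>d/2+3$ and $\Phi$ is smooth, then $\Phi(x,u)-\sum_jT_{\partial_{u_j}\Phi}u_j\in H^{m+3}$.

**(P3)** For a function $c\in C^3$, the operator $c-T_c$ maps $H^{-1}$ to $H^1$. Also $\|T_bu\|_{H^{m-1-d/2}}\lesssim\|b\|_{H^{-1}}\|u\|_{H^m}$ for functions $b$.

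**(P4)** The function $T_bu$ is smooth on every open set on which $b$ or $u$ vanishes.

**(P5)** If $b$ has degree one, is of class $C^3$, and satisfies $\operatorname{Re}b\le0$, then $\operatorname{Re}\langle T_bu,u\rangle_{H^m}\le C\|u\|^2_{H^m}$. This is the sharp Gårding inequality.

**(P6)** Let $u\in L^\infty_tH^m$ and $u(0)\in H^{m+1/2}$. Then $u\in C_tH^{m+1/2}$ in each of the following cases:

- $u_t-T_bu\in L^\infty_tH^m$, where $b$ has degree one, is bounded in the class $C^1$, and satisfies $\operatorname{Re}b\le-c|\xi|$;
- $u_t+T_V\cdot\nabla u+Au\in L^\infty_tH^{m+1/2}$, where $V\in L^\infty_tC^1$ is real and $A(t)$ is uniformly of order zero.

Fact (P4) holds because the kernel of $T_b$ is smooth off the diagonal, and the regularized symbol decays rapidly in $\xi$ away from the $x$-support of $b$. Consequently the operators in (P1) act on $H^m_{\rm loc}(\omega)$ with the same orders, for any open set $\omega$. They map into global Sobolev spaces when one of the symbols is compactly supported in $\omega$. Applying (P2) to a cutoff of $u$ and using (P4) shows that (P2) also holds locally.

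All inclusions in these appendices come with bounds in terms of the norms of the inputs. They therefore hold uniformly in time for bounded families.

### A.2 The Exact DtN Map

We use the periodic, infinite-depth forms of the following results.

**(G1)** For $k\ge k_0$, the map $G:H^k\to H^{k-1}$ is smooth. It and its derivatives are bounded on bounded sets [9].

**(G2)** For $m\ge s$,
$$
\|G(U)-T_\lambda(\psi-T_{B^0}\eta)+T_{V^0}\cdot\nabla\eta\|_{H^m}\le C(\|U\|_{H^{m-1}})(1+\|U\|_{H^m}).
$$
Indeed, for $U\in H^{m'}$ the paralinearization theorem of [10] writes the expression on the left as an operator of order zero applied to $U$, plus a remainder in $H^{2m'-2-d/2}$. Take $m'$ slightly below $m-1$.

**(G3)** One has $dG(U)(n,v)=G(\eta)(v-B^0n)-\operatorname{div}(V^0n)$. The operator $G(\eta)-T_\lambda$ is bounded on $L^2$, uniformly for $\eta$ bounded in $H^{s-1}$ [9].

**(G4)** Below a graph of class $H^m$, $m\ge s$, the trace theorem and elliptic regularity for the Dirichlet problem hold in the interior Sobolev scale up to $H^{m+1/2}$ [19].

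## Appendix B. Proofs for the Theoretical Analysis

### B.1 Symbols of Networks

By (G1) and the algebra property of Sobolev spaces, every field is Lipschitz on bounded sets from $H^k$ to $H^{k-1}$ for $k\ge k_0$. Its symbol is therefore Lipschitz on bounded sets from $H^{k_0}$ to the class $C^3$. In a regular network the fields are smooth maps, with derivatives bounded on bounded sets.

**Lemma B.1.** *Let $u$ be a field of a network.*

*(a) If $m\ge s$ and $U\in H^s\cap H^m_{\rm loc}(\omega)$, then $u-T_{\sigma_u}U\in H^m_{\rm loc}(\omega)$. In particular, $u\in H^{m-1}_{\rm loc}(\omega)$.*

*(b) One has $\|u-T_{\sigma_u}U\|_{H^s}\le C(\|U\|_{H^{s-1}})(1+\|U\|_{H^s})$. A block enters this estimate only through its $H^{s-2}$ bound and the constant in (10).*

*(c) If the network is regular, then $du(U)-T_{\sigma_u}$ is bounded on $L^2$, uniformly on bounded sets of $H^{s-1}$.*

*Proof.* The claims are immediate for $\eta$, $\psi$ and their derivatives. For $G$, claims (b) and (c) follow from (G2), (G3), (P1) and (P3).

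To prove (a) for $G$, we first show that $\phi$ is locally $H^{m+1/2}$ up to the part of the surface above $\omega$. Let $\vartheta(x,y)$ be a cutoff supported above $\omega$. Then $\vartheta\phi$ is defined below a globally $H^m$ graph, namely a cutoff of $\eta$. Its trace lies in $H^m$, and its Laplacian is $2\nabla\vartheta\cdot\nabla\phi+\phi\Delta\vartheta$. Repeated use of (G4) raises the local regularity of $\phi$ to $H^{m+1/2}$.

Now take $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on a given $\omega'\Subset\omega$. Lower the surface outside $\omega'$ by setting
$$
\tilde\eta=\chi\eta-(1-\chi)(1+\|\eta\|_{L^\infty}),\qquad \tilde\psi(x)=\phi(x,\tilde\eta(x)).
$$
Then $\tilde\eta\in H^m$ and $\tilde\eta\le\eta$, with $\tilde\eta\le\eta-1$ outside $\operatorname{supp}\chi$. Hence $\phi$ is $H^{m+1/2}$ on bounded parts of $\{y<\tilde\eta\}$, and $\tilde\psi\in H^m$ by (G4).

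The harmonic extension of $\tilde\psi$ is $\phi$ itself. Thus $U$, $G(U)$ and $\sigma_G$ coincide on $\omega'$ with their counterparts for $\tilde U$. Applying (G2) to $\tilde U$ and using (P4) proves (a) for $G$.

We continue by induction along the network. For a multiplier, all three claims follow from (P1) and (P4). For a pointwise map, write
$$
\Phi-T_{\sigma_\Phi}U=\Big(\Phi-\sum_jT_{\partial_j\Phi}u_j\Big)+\sum_jT_{\partial_j\Phi}(u_j-T_{\sigma_{u_j}}U)+\Big(\sum_jT_{\partial_j\Phi}T_{\sigma_{u_j}}-T_{\sigma_\Phi}\Big)U .
$$
The first term is controlled by (P2), used locally at level $m-1$ for (a) and globally at level $s-2$ for (b). The second is controlled by induction. The operator in the third has order zero. Claim (c) follows from the chain rule, (P3) and (P1).

For a block, (a) and (b) hold because its values are smooth. Claim (c) holds because the derivative of a regular block depends on only finitely many Fourier coefficients of $du_j(U)Z\in H^{-1}$. ∎

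### B.2 The Good Unknown

The second equation of (3) has a structure that is independent of the surrogate. Put $w=\psi-T_B\eta$ and
$$
R(U)=F_2-T_BF_1+T_V\cdot\nabla w+T_{g+V\cdot\nabla B}\,\eta .
$$

**Lemma B.2.** *Let $U$ be bounded in $H^{s-1}$ and $\widehat G(U)$ in $H^{s-2}$.*

*(a) If $m\ge s$, $U\in H^m_{\rm loc}(\omega)$ and $\widehat G\in H^{m-1}_{\rm loc}(\omega)$, then $R\in H^{m+1}_{\rm loc}(\omega)$.*

*(b) One has $\|R\|_{H^{s+1}}\le C(1+\|U\|_{H^s})$.*

*(c) If $d\widehat G(U):L^2\to H^{-1}$ is bounded, then for $Z=(n,v)$,*
$$
\|dF_2Z-T_B\,dF_1Z+T_V\cdot\nabla(v-T_Bn)+T_{g+V\cdot\nabla B}\,n\|_{H^1}\le C\|Z\|_{L^2}.
$$

*Proof.* The quantity $F_2+g\eta$ is a smooth function of $(\nabla\eta,\nabla\psi,\widehat G)$, with partial derivatives $(BV,-V,B)$. Hence
$$
F_2=-g\eta+T_{BV}\cdot\nabla\eta-T_V\cdot\nabla\psi+T_BF_1+R_0,
$$
where $R_0$ is the remainder in (P2). Also
$$
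T_V\cdot\nabla w=T_V\cdot\nabla\psi-T_V\cdot T_B\nabla\eta-T_V\cdot T_{\nabla B}\eta .
$$
By (P1), $R-R_0$ is an operator of order $-1$ applied to $\eta$. This proves (a) and (b). For (c), start from the identity
$$
dF_2Z=-gn+BV\cdot\nabla n-V\cdot\nabla v+B\,dF_1Z .
$$
Replace the products by paraproducts using (P3), and repeat the calculation. ∎

### B.3 Nonexistence

The main step shows that solvability imposes a hidden constraint on the initial data.

**Lemma B.3.** *Let $U$ be a solution for a network. Suppose that $\operatorname{Re}\hat\lambda>0$ and (9) hold at $t=0$, and that $\eta(0)$ is smooth. Then, for every $m$, the function $\psi(0)$ is $H^m$ in some neighborhood of $x_0$.*

*Proof.* By (3), $U$ is Lipschitz in time with values in $H^{s-1}$. Hence the fields and symbols are Lipschitz in time with values in the class $C^3$, and $a\in L^\infty_tC^3$.

We prove the following statement by induction on $m=s,s+\frac12,\dots$: there are $T>0$ and an open set $\omega\ni x_0$ with $U\in L^\infty(0,T;H^m_{\rm loc}(\omega))$. It holds for $m=s$. Assume it for some $m$, and shrink $T$ and $\omega$ so that $\operatorname{Re}e\ge c|\xi|$ there.

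Write $\mathcal D=\partial_t+T_V\cdot\nabla$. Lemma B.1(a), definition (4) and Lemma B.2(a) give
$$
\mathcal D\eta-T_e\eta-T_{\hat\lambda}w\in L^\infty_tH^m_{\rm loc}(\omega),\qquad
\mathcal Dw+T_a\eta\in L^\infty_tH^{m+1}_{\rm loc}(\omega).
$$

*Localization.* Solve $\chi_t+V\cdot\nabla\chi=0$, where $\chi(0)\in C_c^\infty(\omega)$ equals one near $x_0$. After reducing $T$, the function $\chi\in L^\infty_tC^3$ is supported in a fixed compact subset of $\omega$ and equals one on a fixed neighborhood of $x_0$. By (P1), $[\mathcal D,T_\chi]$ differs from $T_{\chi_t+V\cdot\nabla\chi}=0$ by an operator of order $-1$.

Choose $\tilde\chi\in C_c^\infty(\omega;[0,1])$ equal to one near the support of $\chi$. Put $\tilde e=\tilde\chi e+(1-\tilde\chi)|\xi|$, so that $\operatorname{Re}\tilde e\ge c'|\xi|$ everywhere. The functions $\eta'=T_\chi\eta$ and $w'=T_\chi w$ lie in $L^\infty_tH^m$ and satisfy
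$$
\mathcal D\eta'-T_{\tilde e}\eta'-T_{\hat\lambda}w'\in L^\infty_tH^m,\qquad
\mathcal Dw'+T_a\eta'\in L^\infty_tH^{m+1}.
\tag{11}
$$

*Backward smoothing.* Set $b=\hat\lambda/\tilde e$, a symbol of degree zero, and $z=\eta'+T_bw'$. By (11) and (P1),
$$
\mathcal Dz-T_{\tilde e}z\in L^\infty_tH^m .
$$
Multiply $z$ by a time cutoff that equals one on $[0,T/2]$ and vanishes near $T$. Reverse time and apply the first case of (P6). This gives
$$
z\in C([0,T/2];H^{m+1/2}).
$$

*The initial constraint.* Since $\eta'(0)$ is smooth, $T_bw'(0)\in H^{m+1/2}$. At $t=0$ the symbol $b$ vanishes nowhere, and $T_{1/b}T_b-I$ has order $-1$. Therefore $w'(0)\in H^{m+1/2}$.

*Forward transport.* Substituting $\eta'=z-T_bw'$ into (11) gives
$$
\mathcal Dw'-T_aT_bw'\in L^\infty(0,T/2;H^{m+1/2}).
$$
By the second case of (P6), $w'$ is bounded in $H^{m+1/2}$ on $[0,T/2]$. So is $\eta'=z-T_bw'$. By (P4), the functions $\eta$, $w$ and $\psi=w+T_B\eta$ are bounded in $H^{m+1/2}$ near $x_0$. This completes the induction. Weak continuity in time gives the assertion at $t=0$. ∎

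**Proof of Theorem 5.1.** Let $\mathcal E_j\subset H^s$ be the set of data that have a solution on $[0,1/j]$ with $L^\infty_tH^s$ norm at most $j$. Such solutions are uniformly Lipschitz in time with values in $H^{s-1}$. By the Arzelà–Ascoli theorem, any sequence of them has a subsequence converging in $C_tH^{s-1}$. The limit is a solution with the same bound. Thus $\mathcal E_j$ is closed in $H^s$.

Suppose that $\mathcal E_j\cap\mathcal U$ has an interior point $(\eta_0,\psi_0)$ in the $C^\infty$ topology. Then $\mathcal E_j$ contains all smooth elements of an $H^M$ ball about this point, for some $M\ge s$. Since $\mathcal E_j$ is closed, it contains the whole ball.

Choose $f\in H^M$ that is not $H^{M+1}$ in any neighborhood of $x_0$. For small $\tau>0$, the datum $(\eta_0,\psi_0+\tau f)$ lies in the ball and satisfies the hypotheses of Lemma B.3. It violates the conclusion, which is a contradiction. Hence each $\mathcal E_j\cap\mathcal U$ is nowhere dense, and their union is meagre.

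If a subsequence of the spectral approximations were bounded in $L^\infty(0,T;H^s)$, the same compactness argument would produce a solution. For the opposite sign in (9), exchange the two time directions throughout. ∎

**Proof of Corollary 5.2.** The descriptions of $\mathcal U$ follow from (5), and $|B-B^0|\le|\widehat G-G|$ by (2).

Suppose that $B^0\le0$. The function $\partial_y\phi$ is bounded and harmonic with trace $B^0$, so it is nonpositive. It has mean zero on every horizontal plane below the surface. It therefore vanishes, and $\psi$ is constant. This proves (a) and (b).

For (c), note that all symbols satisfy $\sigma(x,-\xi)=\overline{\sigma(x,\xi)}$. When $d=1$, this gives $\operatorname{Re}e(x,\xi)=|\xi|\operatorname{Re}e(x,1)$. Theorem 5.1 in both time directions, together with Baire's theorem, forces $\operatorname{Re}e=0$ on $\mathcal V$. Hence $B=-\operatorname{Re}p/\operatorname{Re}\hat\lambda$. The symbols $p$ and $\hat\lambda$ depend only on $\mathcal P$, so (2) determines $\widehat G$ and thus $\mathcal N$. ∎

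### B.4 The Energy Estimate

**Lemma B.4.** *Let $k\ge0$ and $0\le\nu\le1$. Suppose that $V,B,a,\hat\lambda,e$ are bounded in the class $C^3$, and that $a_t$ and $\hat\lambda_t$ are bounded. Suppose also that $a\ge c>0$, $\hat\lambda\ge c|\xi|$ and $\operatorname{Re}e\le0$. Let $(n,w)\in L^2_t(H^{k+1}\times H^{k+3/2})$ solve*
$$
\begin{aligned}
(\mathcal D-\nu\Delta)n&=T_en+T_{\hat\lambda}w+f_1,\\
(\mathcal D-\nu\Delta)w&=-T_an+\nu[\Delta,T_B]n+f_2 .
\end{aligned}
\tag{12}
$$
*Then $N_k=\|n\|_{H^k}+\|w\|_{H^{k+1/2}}$ satisfies, with $C$ independent of $\nu$,*
$$
N_k(t)^2\le CN_k(0)^2+C\int_0^t\big(N_k^2+\|f_1\|_{H^k}^2+\|f_2\|_{H^{k+1/2}}^2\big).
$$

*Proof.* Put $q=\sqrt{\hat\lambda/a}$, $\gamma=\sqrt{a\hat\lambda}$ and $z=T_qw$. Since $T_{1/q}T_q-I$ has order $-1$, the energy
$$
\|n\|_{H^k}^2+\|z\|_{H^k}^2+\|w\|_{H^{k-1/2}}^2
$$
is equivalent to $N_k^2$. By (P1),
$$
(\mathcal D-\nu\Delta)n=T_en+T_\gamma z+r_1,\qquad
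(\mathcal D-\nu\Delta)z=-T_\gamma n+\nu r_3+r_2,
$$
where
$$
\|r_1\|_{H^k}+\|r_2\|_{H^k}\lesssim N_k+\|f_1\|_{H^k}+\|f_2\|_{H^{k+1/2}},
\qquad r_3=T_q[\Delta,T_B]n-[\Delta,T_q]w .
$$

Take $H^k$ inner products with $n$ and $z$, and add. The transport terms contribute $O(N_k^2)$. So does the sum of the two $T_\gamma$ terms, because $\gamma$ is real. By (P5), the $T_e$ term is at most $CN_k^2$.

Next, $\|r_3\|_{H^{k-1}}\lesssim\|n\|_{H^{k+1/2}}+N_k$. Therefore
$$
\nu|\langle r_3,z\rangle_{H^k}|\lesssim\nu\|z\|_{H^{k+1}}\big(\|n\|_{H^{k+1}}^{1/2}N_k^{1/2}+N_k\big).
$$
By Young's inequality, this is absorbed by the dissipation $\nu\|\nabla n\|_{H^k}^2+\nu\|\nabla z\|_{H^k}^2$, up to $CN_k^2$.

Finally, the second equation of (12) bounds the derivative of $\|w\|^2_{H^{k-1/2}}$ from above by $C(N_k^2+\|f_2\|^2_{H^{k+1/2}})$. Integrating in time proves the lemma. ∎

### B.5 Existence and Convergence

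We prove Theorems 5.3 and 5.5 together. In the setting of Theorem 5.3, the operator $T_{\sigma_{\widehat G}}-\mathcal L_U$ has order zero by (4). Section B.1 then shows that $\widehat G$ is $K$-stable, for some $K$, on a small ball about the datum. We may therefore assume stability in both cases.

**Step 1: viscous approximation.** For $0<\nu\le1$, solve
$$
U_t=F(U)+\nu\Delta U,\qquad U(0)=U_0\in H^{s+1}.
$$
By (A1), $F:\mathcal O\to H^{s-2}$ is bounded and is uniformly Lipschitz on balls in $\mathcal O$. Thus a solution exists in $C_tH^{s-1}$ for as long as it stays away from $\partial\mathcal O$.

The pair $(n,w)=(\eta,\psi-T_B\eta)$ solves (12) with
$$
f_1=\widehat G-\mathcal L_UU,\qquad f_2=R(U),\qquad a=g+B_t+V\cdot\nabla B .
$$
Here $B_t$ is taken along the viscous flow, so $a$ differs from the Taylor coefficient of the state by $O(\nu)$.

We check the hypotheses of Lemma B.4. Maximal regularity for the heat equation gives $U\in L^2_tH^s$. Then (A2) gives $F(U)\in L^2_tH^{s-1}$, and hence $U\in L^2_tH^{s+1}$. The second equation of (12) now gives $w\in L^2_tH^{s+2}$.

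By (A1), $U_t$ is bounded in $H^{s-3}$ and $U_{tt}=dF(U)U_t+\nu\Delta U_t$ is bounded in $H^{s-5}$, uniformly in $\nu$. Since $s-5\ge k_0$, the function
$$
B_{tt}=d^2B(U_t,U_t)+dB\,U_{tt}
$$
is bounded. Thus $a$ is bounded in $C^3$, and $a_t$ and $\hat\lambda_t$ are bounded.

By (A2) and Lemma B.2(b), $\|f_1\|_{H^s}+\|f_2\|_{H^{s+1/2}}\le C(1+N_s)$. Lemma B.4 and Gronwall's inequality give
$$
\|U(t)\|_{H^s}\le Ce^{Ct}(1+\|U_0\|_{H^{s+1}})
\tag{13}
$$
for as long as $U\in\mathcal O$ and $a\ge c$. The constant depends only on $K$, $\mathcal O$ and $c$.

**Step 2: local existence.** Suppose that $a>0$ at $U_0$. Then $a\ge c$ on a small $H^{s-1}$ ball about $U_0$, for small $\nu$. Interpolate (13) with $\|U(t)-U_0\|_{H^{s-3}}\le Ct$. This shows that the solution remains in the ball for a time independent of $\nu$. Compactness as $\nu\to0$ yields a solution of (3).

**Step 3: uniqueness.** Let $U$ be a solution with $a\ge c$, and let $U+Z$ be a second solution with the same datum. For a short time the segment between them lies in $\mathcal O$. Since $2k_0\le s-1$, (A1) and interpolation give
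$$
\|F(U+Z)-F(U)-dF(U)Z\|_{H^1}\lesssim\|Z\|_{H^{k_0}}^2\le\|Z\|_{L^2}\|Z\|_{H^{2k_0}}\lesssim\|Z\|_{L^2}.
\tag{14}
$$
Write $Z=(n,v)$. By (14), (A3) and Lemma B.2(c), the pair $(n,v-T_Bn)$ solves (12) with $\nu=0$ and
$$
\|f_1\|_{L^2}+\|f_2\|_{H^{1/2}}\lesssim N_0 .
$$
Lemma B.4 gives $Z=0$ for a short time, and uniqueness follows by continuation.

This proves the first part of Theorem 5.3. For the converse, suppose that $\operatorname{Re}e$ is positive somewhere at a state in $\mathcal O$. By continuity, the same is true at a smooth state. Since $d=1$, condition (9) holds there. Theorem 5.1 then gives nearby smooth data without a solution.

**Step 4: the Taylor coefficient near the exact solution.** We now assume the hypotheses of Theorem 5.5 and put $E=\widehat G-G$. Choose $\delta>0$ so that the $2\delta$-neighborhood of the trajectory lies in $\mathcal O$ and $a^0\ge2c>0$ there. Let $U$ lie in the closed $\delta$-neighborhood.

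By interpolation, $E(U)\to0$ in $H^{s-3}$ as $\varepsilon\to0$. Next let $Z$ be bounded in $H^{s-2}$, and set $J=\varepsilon^{-1/4}$. For small $\varepsilon$, the segment from $U$ to $U+\sqrt\varepsilon\,\Pi_JZ$ lies in $\mathcal O$. Taylor's formula, (A1) and (G1) give
$$
\|dE(U)\Pi_JZ\|_{L^2}\lesssim\sqrt\varepsilon,\qquad
\|dE(U)(I-\Pi_J)Z\|_{L^2}\lesssim J^{-1}.
$$
Since $dE(U)Z$ is bounded in $H^{s-3}$, it tends to zero in $L^\infty$.

Apply this with $Z=F(U)$ in the formula $a=g+dB(U)F(U)+V\cdot\nabla B$. It follows that $a-a^0\to0$ in $L^\infty$, uniformly over the states and the $K$-stable surrogates considered. Thus, for small $\varepsilon$ and $\nu$, estimate (13) holds for as long as $\|U(t)-\bar U(t)\|_{H^{s-1}}\le\delta$.

**Step 5: the error estimate.** Let $U$ be the viscous solution, and put $Z=U-\bar U=(n,v)$. Write $\bar B=B^0(\bar U)$. Then
$$
Z_t=F^0(U)-F^0(\bar U)+(F-F^0)(U)+\nu\Delta U .
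$$
Treat the first difference as in Step 3, using the exact map at $\bar U$, for which $\hat\lambda=\lambda$ and $e=0$. Treat $\nu\Delta U$ as a forcing of size $O(\nu)$.

The surrogate error contributes $E$ to $f_1$. To $f_2$ it contributes
$$
(F_2-F_2^0)-T_{\bar B}E=(B^0(U)-\bar B)E+(\bar B-T_{\bar B})E+\frac{E^2}{2(1+|\nabla\eta|^2)} .
$$
By (P3), (G1) and the interpolation used in (14), the $H^1$ norm of this expression is at most
$$
C\big(\|Z\|_{H^{k_0}}^2+\|E\|_{H^{k_0-1}}^2+\|E\|_{L^2}\big)\le C(\|Z\|_{L^2}+\varepsilon).
$$
Apply Lemma B.4 to $(n,v-T_{\bar B}n)$, with $k=0$ and no viscous term. We obtain
$$
\|Z(t)\|_{L^2}\le C(\varepsilon+\nu).
$$

Interpolating with (13) gives $\|Z(t)\|_{H^{s-1}}\le C(\varepsilon+\nu)^{1/s}$, which is less than $\delta/2$ for small $\varepsilon$ and $\nu$. By continuity, the viscous solution exists and obeys these bounds on all of $[0,T]$. Letting $\nu\to0$ and using Step 3 proves Theorem 5.5. ∎

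### B.6 Stable Residual Networks

**Proof of Theorem 5.6.**

(a) In both cases (A1) for $\mathcal S$ follows from (G1) and the smoothness of the other operations involved. For (6), estimate (10) follows from $\sigma_{\mathcal S}=0$ and Lemma B.1(b). For (8), it follows from (G2).

(b) For (1), stability follows from Lemmas 4.2 and B.1. The error bound follows from $\widehat G-G=\kappa(\mathcal N-\mathcal S)$.

For (7), write the equation as $\widehat G=L\widehat G+M(U)+\mathcal N(U)$, where $M$ collects the terms independent of $\widehat G$ and
$$
Lf=-Q\big[T_{\hat\lambda}T_b\eta-T_{b\nabla\eta}\cdot\nabla\eta\big],\qquad b=\frac{f}{1+|\nabla\eta|^2}.
$$
By (P3) and (P1), uniformly in $\rho$,
$$
L:H^{-1}\to H^{s-3-d/2}\subset H^1\cap L^\infty,\qquad L:L^\infty\to H^{s-2}.
\tag{15}
$$
The range of $L$ contains only frequencies above $\rho$. Hence $\|L\|_{L^2\to L^2}\le C/\rho\le\frac12$ for large $\rho$, and (7) has a unique solution.

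The identity $(I-L)^{-1}=I+L+L^2(I-L)^{-1}$ and (15) show that the inverse is bounded on $H^{k-1}$ for $k_0\le k\le s-1$. The maps $\eta\mapsto L$ and $U\mapsto M(U)$ are smooth from $H^k$ into the bounded operators on $H^{k-1}$ and into $H^{k-1}$, respectively, with derivatives bounded on $\mathcal O$. This gives (A1).

With $e=0$, equation (7) reads $\widehat G-\mathcal L_UU=\mathcal N-\Pi_\rho\mathcal L_UU$. This gives (A2).

For (A3), differentiate (7) to obtain
$$
(I-L)\,d\widehat G\,Z=Q\mathcal L_UZ+AZ .
$$
Here $A$ consists of $d\mathcal N$ and of terms in which $\nabla Z$ occurs in the coefficient of a paraproduct. By (P3) and the regularity of the block, $A$ is bounded on $L^2$. By (15), so is
$$
d\widehat G-Q\mathcal L_U=(I-L)^{-1}(LQ\mathcal L_U+A).
$$
Since $\Pi_\rho\mathcal L_U$ is also bounded on $L^2$, (A3) follows.

Finally, (7) and (8) give
$$
(I-L)(\widehat G-G)=\mathcal N-\mathcal S+QT_{\hat\lambda-\lambda}(\psi-T_{B^0}\eta),
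$$
which proves the error bound.

(c) Put $\mathcal N_r(U)=\Pi_r\mathcal S(\Pi_rU)$. The projection $\Pi_r$ has norm one on every Sobolev space and preserves $\mathcal O$. Thus $\mathcal N_r$ inherits the bounds in (a). Moreover,
$$
\|\mathcal N_r(U)-\mathcal S(U)\|_{L^2}\lesssim r^{-(s-2)}+\|U-\Pi_rU\|_{H^{k_0}}\lesssim r^{-(s-d-6)} .
$$

Since $\mathcal S$ is linear in $\psi$, the block $\mathcal N_r$ is a finite matrix applied to the coefficients of $\Pi_r\psi$. The entries are smooth functions of the coefficients of $\Pi_r\eta$, which range over a bounded set. By [20], tanh networks approximate these entries arbitrarily well in $C^2$ on the closure of that set.

For fixed $r$, all norms on the range of $\Pi_r$ are equivalent. We can therefore choose the approximation so that $K_0$ increases by at most one and the error increases by at most $r^{-s}$. ∎
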